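# The Value of Characteristics for a Large Inverse Covariance Matrix When Time-varying Factors Can Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a large inverse covariance matrix can be estimated at a given date when the factor loadings are smooth in time but need not be pervasive. We consider $T$ independent Gaussian observations on $N$ series and a fixed number of factors. The error covariance matrix is unknown, smooth and well conditioned, with boundedly many nonzero entries per row. We obtain upper and lower bounds on the spectral-norm risk that match up to constants. When the loadings have a Lipschitz derivative, uniform consistency without characteristics is possible if and only if $N=o(T^{4/5})$. With a regular sieve of characteristics that is accurate to second order, it is possible if and only if $N=o(T^2)$. Finally, suppose that a single characteristic has smooth paths with well-spread levels and velocities. At interior dates and for $N\ge\sqrt T$, the threshold $T^2$ then persists even if the loadings are, at every instant, completely arbitrary functions of the characteristic.

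## 1. Introduction

Factor models make large covariance matrices estimable, and over long samples their loadings must be allowed to move. Jung (2019) proposes two estimators for this setting. One combines local principal components with thresholding. The other first projects the data on a sieve built from observed characteristics. With boundedly many nonzero error covariances per row, the reported rates for the inverse covariance matrix are
$$\delta_{NT}=\frac1{\sqrt N}+\sqrt{\frac{\log NT}{Th}}+h^2\log T\qquad\text{and}\qquad \delta_{NT}+J^{-\eta}.$$
Here $h$ is a bandwidth and $J^{-\eta}$, $\eta\ge2$, is the sieve error. Characteristics thus bring no improvement in rate, which that paper calls a puzzle.

Both rates require the factors to be pervasive at every date. This excludes factors that appear, die out or briefly become collinear. It also excludes the loading curves in that paper's own experiment with rapid change (its Section 5.2), all of which vanish at the break date.

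We determine how far the results extend when pervasiveness is dropped. We assume serially independent Gaussian data, a fixed number of factors and a fixed degree of sparsity. For loadings with a Lipschitz derivative, the findings are as follows.

1. Without characteristics, the minimax rate for one factor is $1\wedge\sqrt N\,T^{-2/5}$. With two or more factors there are two further, slower regimes. In both cases consistency ends at $N\asymp T^{4/5}$.
2. Characteristics now change the rate. A regular sieve with $\eta\ge2$ moves the limit to $N\asymp T^2$. This limit cannot be passed even if all series are known to have the same loading.
3. The sieve assumption can be removed when the smooth paths of a single characteristic cross sufficiently. Smoothness in time then forces approximate smoothness in the characteristic. We find the exact rate in this model at interior dates, for $N\ge\sqrt T$.

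The related literature is as follows. Motta et al. (2011) and Su and Wang (2017) estimate smooth pervasive loadings. Wang et al. (2021) give a kernel version of the thresholding method of Fan et al. (2013). Characteristic-based loadings are studied by Connor and Linton (2007) and Fan et al. (2016). Onatski (2012), Bai and Ng (2023) and Fan et al. (2024) allow weak factors with constant loadings, and Cai et al. (2015) give minimax rates for constant spiked covariance matrices. Reiß and Winkelmann (2023) test the rank of a time-varying covariance matrix, allowing for the extra eigenvalues that local averaging creates. The same effect matters here, but our dimension grows and our target is the inverse. We know of no earlier published minimax rate for this problem.

Section 2 gives the models and Section 3 the estimators. Section 4 states the assumptions and results, and Section 5 concludes. The appendices contain all proofs.

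We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The $j$th singular value is $\sigma_j$, taken to be zero when $j$ exceeds the dimension. The relations $\lesssim$ and $\asymp$ hide constants that depend only on the fixed model parameters. Throughout, $N,T\ge3$, $S=\sqrt N$ and $\iota=\mathbf 1/\sqrt N$.

## 2. The Models

### 2.1 Time-varying Factor Model

We observe
$$y_t=\Lambda(t/T)f_t+u_t,\qquad f_t\sim\mathcal N(0,I_R),\quad u_t\sim\mathcal N(0,\Sigma(t/T)),\qquad t\le T,$$
where all $f_t$ and $u_t$ are independent. The rows of the $N\times R$ matrix $\Lambda$ are $\lambda_i'$. A smooth, well-conditioned factor covariance matrix can be absorbed into $\Lambda$. We put no lower bound on the singular values of $\Lambda$.

Let $\Gamma(z)=\Lambda(z)\Lambda(z)'+\Sigma(z)$. For a given date $r$, the target is $\Omega=\Gamma(r/T)^{-1}$. The minimax risk over a class $\Theta'$ is
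$$\mathcal R(\Theta')=\inf_{\widehat\Omega}\sup_{\Theta'}E\|\widehat\Omega-\Omega\|.$$
We use the spectral norm, as Fan et al. (2013) do. Our lower bounds also apply to the larger Frobenius norm, which appears in the notation of Jung (2019).

### 2.2 Characteristic-based Factor Model

With characteristics $X_i(z)$, the loadings take the form
$$\lambda_i(z)=g_z(X_i(z)).\tag{2.1}$$
A sieve supplies known orthogonal projections $P_t$ of rank at most $K$ such that $\Lambda(t/T)\approx P_t\Lambda(t/T)$. With $J$ terms for each of $d$ characteristics, $K=Jd$. We treat first a given sieve, and then (2.1) with no condition on $g_z$.

### 2.3 Sparse Matrices

Fix an integer $m\ge1$ and a constant $M\ge3$. Let $\mathcal S$ be the compact set of symmetric $N\times N$ matrices with eigenvalues in $[1/M,M]$ and at most $m$ nonzero entries per row.

## 3. Estimation

Both estimators depend on a target accuracy $\varepsilon$, through the widths
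$$h=(\varepsilon/S)^{1/\beta},\qquad h_0=h\max\{1,(\log N)/K\},\qquad h_1=\min\{h,1/S\}.$$
Here $\beta$ is the smoothness of the loadings. The width $h$ serves to find a small subspace that nearly contains the loadings. The width $h_1$ serves to estimate the covariance on that subspace.

Suppose $r\ge T/2$; otherwise use leads in place of lags. Round each width down to a multiple of $2/T$. The *odd (even) window of width $b$* consists of the dates $t=r-j$ with $j$ odd (even) and $1\le j\le Tb$. Such a date has position $s=j/(Tb)$, and $\operatorname{av}$ denotes the average over the window.

On the even window of width $h_1$, let $\theta$ be the quadratic polynomial with $\operatorname{av}\theta(s)p(s)=p(0)$ for all quadratics $p$. Set
$$\widehat\Gamma=\operatorname{av}\theta(s)\,y_ty_t'.$$
Given $\widehat\Sigma\in\mathcal S$ and a subspace $W$, let $H$ be a basis of $\widehat\Sigma^{-1}W$ with $H'\widehat\Sigma H=I$. Define
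$$\widehat\Omega(W)=\widehat\Sigma^{-1}-HH'+H(H'\widehat\Gamma H)^{-1}H'.$$
Replace this matrix by zero if it is undefined or its norm exceeds $2M$. It remains to choose $\widehat\Sigma$ and $W$.

### 3.1 The Estimator without Characteristics

Put $K=N$, $V=\mathbb R^N$, $P=I$ and $k_0=32Rm^2$. The averages below are over the odd window of width $h$.

1. Let $\widehat\Sigma$ minimize $\sigma_{4R+1}(\operatorname{av}y_ty_t'-\widetilde\Sigma)$ over $\widetilde\Sigma\in\mathcal S$.
2. If $KS/T\le\varepsilon^2$, return $\widehat\Omega(V)$.
3. Otherwise compute $Y_l=\operatorname{av}s^lP(y_ty_t'-\widehat\Sigma)P$ for $l=0,1,2$. Let $U\subset V$ be spanned by the eigenvectors of $Y_0|_V$ with the $4R$ largest absolute eigenvalues, or by all of them if there are fewer. For a set $D$ of coordinates, put
$$W_D^0=U+\mathbb R^D,\qquad W_D=W_D^0+\sum_{l=0}^2Y_lW_D^0.$$
4. Return $\widehat\Omega(W_{\widehat D})$, where $\widehat D$ minimizes, over $|D|\le k_0$,
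$$\max_{|D'|\le k_0}\|\widehat\Omega(W_{D\cup D'})-\widehat\Omega(W_D)\|.$$

The set $D$ is needed because a weak factor loading on a few series cannot be distinguished from part of $\Sigma$. This is the rank–sparsity ambiguity of Chandrasekaran et al. (2011). Step 4 follows the comparison principle of Goldenshluger and Lepski (2011).

### 3.2 The Estimator with Characteristics

Let $V$ be the sum of the ranges of $P_r$ and $P_{r-Th}$. Let $P$ project on $V$, and put $k_0=0$. Step 1 is replaced as follows. On the odd window of width $h_0$, minimize
$$Q(\Sigma_0,\Sigma_1)=\max_{l=0,1,2}\big\|\operatorname{av}s^l(I-P_t)(y_ty_t'-\Sigma_0-s\Sigma_1)(I-P_t)\big\|_{\max}.$$
Here $\Sigma_0\in\mathcal S$, while $\Sigma_1$ is symmetric, has at most $2m$ nonzero entries per row and satisfies $\|\Sigma_1\|_{\max}\le M$. Take $\widehat\Sigma$ to be the minimizing $\Sigma_0$. Steps 2–4 are unchanged.

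## 4. Assumptions and Asymptotic Properties

Put $\kappa_K=KN^{1/(2\beta)}/T$ and
$$\rho_K=\kappa_K^{\frac{\beta}{2\beta+1}}+\Big(\frac{\sqrt N}{T}\Big)^{1/2}+1\{R\ge2\}\min\Big\{\Big(\frac{K\sqrt N}{T}\Big)^{1/2},\ \kappa_K^{\frac{\beta}{4\beta+1}}\Big\}.\tag{4.1}$$

### 4.1 Rates without Characteristics

**Assumption 4.1** (Loadings). *For a fixed $\beta\in[1,2]$, each $\lambda_i$ is differentiable on $[0,1]$, with $|\lambda_i|\le M$, $|\dot\lambda_i|\le M$ and $|\dot\lambda_i(z)-\dot\lambda_i(z')|\le M|z-z'|^{\beta-1}$.*

**Assumption 4.2** (Errors). *$\Sigma(z)\in\mathcal S$ for all $z$. Its entries have first and second derivatives bounded by $M$.*

Let $\Theta$ be the class defined by these assumptions. The positions of the nonzero entries of $\Sigma$ are unknown and may move. The case $\beta=1$ corresponds to Assumption 4.2(i) of Jung (2019). The case $\beta=2$ corresponds to the $h^2$ bias in that paper's rate.

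**Theorem 4.1.** *For every date $r$, including $r=T$,*
$$\mathcal R(\Theta)\asymp1\wedge\rho_N.$$

For $\beta=2$, the risk has the following orders.

| Dimension | $R=1$ | $R\ge2$ |
|---|---|---|
| $N\le T^{2/5}$ | $N^{1/2}T^{-2/5}$ | $N^{1/2}T^{-2/5}$ |
| $T^{2/5}\le N\le T^{10/17}$ | $N^{1/2}T^{-2/5}$ | $N^{3/4}T^{-1/2}$ |
| $T^{10/17}\le N\le T^{4/5}$ | $N^{1/2}T^{-2/5}$ | $N^{5/18}T^{-2/9}$ |
| $N\ge T^{4/5}$ | $1$ | $1$ |

### 4.2 Rates with Characteristics

**Assumption 4.3** (Sieve). *The known projections $P_t$ have rank at most $K$, where $1\le K\le N$, and*

*(i) $\|(I-P_t)\Lambda(t/T)\|\le\alpha$;*

*(ii) $\max_i(P_t)_{ii}\le\mu$, where $\mu>0$ depends only on $m$ and is specified in Lemma A.2.*

Given the projections, let $\Theta_P$ be the subset of $\Theta$ satisfying (i). Part (ii) is a leverage condition, like the requirement $\max_i\|\phi_{it}\|\sqrt{J/N}\ll1$ in Jung (2019). The projections need not vary smoothly with $t$.

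**Theorem 4.2.** *Under Assumption 4.3, for every date $r$,*
$$\mathcal R(\Theta_P)\lesssim\min\{1,\ \rho_K+\alpha,\ \rho_N\}.$$
*The reverse inequality holds when each $P_t$ averages within the same $K$ groups, of sizes between $N/(2K)$ and $2N/K$.*

The middle term of (4.1) survives even when the loadings are the same for all series.

**Proposition 4.1.** *Consider the models in $\Theta$ with $\Sigma=I$ and with $\lambda_1=\dots=\lambda_N$ affine in $z$. Their minimax risk is $\gtrsim1\wedge N^{1/4}T^{-1/2}$.*

**Corollary 4.1.** *Let $\beta=2$, $\eta\ge2$ and $N\to\infty$. Suppose that for each $J\le\sqrt N$ we are given projections of rank $O(J)$, with diagonal entries $O(J/N)$ and ranges containing $\mathbf 1$. Let $\Theta_\eta\subset\Theta$ consist of the models whose entrywise sieve error is at most $MJ^{-\eta}$ for all such $J$ and all $t$. Then*
$$\mathcal R(\Theta)\to0\iff N=o(T^{4/5}),\qquad \mathcal R(\Theta_\eta)\to0\iff N=o(T^2).$$

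We next remove the sieve assumption.

**Assumption 4.4** (Crossing Characteristics). *There is one characteristic, whose known paths are twice differentiable with $|\ddot X_i|\le M$. The points $(a_i,b_i)=(X_i(r/T),\dot X_i(r/T))$ lie in $[0,1]^2$. Every axis-parallel rectangle in $[0,1]^2$ of area $A\ge N^{-3/4}$ contains between $NA/M$ and $MNA$ of them.*

The last condition holds with probability tending to one for independent uniform points. Let $\Theta_X$ consist of the models in $\Theta$ that satisfy (2.1) for all $z\in[0,1]$, with **arbitrary** functions $g_z$.

**Theorem 4.3.** *Let $\beta=2$, $T/4\le r\le3T/4$ and $N\ge\sqrt T$, with $T$ sufficiently large. Under Assumption 4.4,*
$$\mathcal R(\Theta_X)\asymp\begin{cases}\min\{1,\ (N/T^2)^{1/6}\},&R=1,\\ \min\{1,\ N^{3/10}T^{-2/5},\ (N/T^2)^{1/10}\},&R\ge2.\end{cases}$$
*The order is unchanged if each $g_z$ is also required to have first and second derivatives bounded by $M$.*

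If the paths never meet, (2.1) is no restriction and Theorem 4.1 applies. The gain from $T^{4/5}$ to $T^2$ in Theorem 4.3 therefore comes entirely from crossings. The proof uses (2.1) at the crossing times, which generally fall between observation dates.

### 4.3 Comparing the Rates

The three terms of $\rho_K$ have different sources.

(i) The first is the cost of estimating $K$ loading coefficients to the accuracy of the noise. It balances $\sqrt N h^\beta$ against $\sqrt{K/(Th)}$. Characteristics reduce $K$.

(ii) The second arises when a factor's loadings pass through zero at unit speed. That factor is comparable with the noise for only about $T/\sqrt N$ dates. Characteristics cannot lengthen this episode.

(iii) The third requires two factors. A factor passing through zero hides, outside those $T/\sqrt N$ dates, the covariance between its own direction and the remaining loadings of a weak factor. One must either estimate $K$ coefficients from these few dates, or use the second-order effect that stays visible in the whole window. This choice produces the minimum in (4.1).

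Without pervasiveness, the cost of the loadings dominates the cost of the error covariance matrix. Indeed, all our lower bounds hold with $\Sigma=I$ known. This is why characteristics affect the rate here, although they do not in Jung (2019). The lower bounds also hold for the smaller loss $|(\widehat\Omega-\Omega)\iota|$, which is the error in the unnormalized weights of the global minimum variance portfolio.

## 5. Conclusion

When smooth loadings may vanish, the dimension at which an inverse covariance matrix can be estimated is limited. Characteristics raise that limit by a power of $T$, and crossing characteristics can do so without any smoothness of the loading function.

The results concern a single date, independent Gaussian data, and fixed $R$ and $m$. The estimators use knowledge of $\beta,R,m,M$ and $\alpha$. They involve a search over sparse matrices, and we make no claim of computational efficiency.

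## Appendix A: Upper Bounds

In this appendix $z$ denotes the lag $(r-t)/T$. The symbols $\Lambda,\Sigma,\Gamma$ without an argument refer to $z=0$. Since $\|\Omega\|\le M$, the estimator zero has bounded loss. The upper bounds in Theorems 4.1 and 4.2 therefore follow from the next statement, with $\varepsilon=\rho_N$ or $\varepsilon=\rho_K+\alpha$.

**Proposition A.1.** *Let $\varepsilon\ge\rho_K$ be below a sufficiently small constant. With characteristics, suppose that Assumption 4.3 holds for $|t-r|\le Th_0$, with $\alpha\lesssim\varepsilon$. Then the estimator of Section 3 has risk $\lesssim\varepsilon$.*

### A.1 Preliminaries

By the definition of $h$,
$$\varepsilon\ge\kappa_K^{\frac\beta{2\beta+1}}\iff K\le\varepsilon^2Th,\qquad \varepsilon\ge\kappa_K^{\frac\beta{4\beta+1}}\iff K\le\varepsilon^4Th.\tag{A.1}$$
Thus $K/(Th)\le\varepsilon^2$, and also $S/T\le\varepsilon^2$. Since $h\le(\varepsilon/S)^{1/2}$,
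$$h_0^2\le h^2\log^2N\lesssim\min(h,\varepsilon).\tag{A.2}$$
For small $\varepsilon$, all windows therefore fit in the sample and contain at least three dates. Rounding the widths affects only constants.

**Polynomials.** The Gram matrix of $1,s,s^2$ on a window with at least three dates is positive definite. It converges to the Hilbert matrix as the window grows. Hence there is an absolute constant $C_0$ such that every quadratic $p$ satisfies
$$\sup_{[0,1]}|p|\le C_0\max_{l\le2}|\operatorname{av}s^lp(s)|\le C_0(\operatorname{av}p^2)^{1/2}.\tag{A.3}$$
In particular, $|\theta|\le C_0$.

**Smoothness.** We have $\|\dot\Lambda\|\le MS$ and $\|\Lambda(z)-\Lambda-z\dot\Lambda\|\le MSz^\beta$. As a limit of difference quotients, $\dot\Sigma$ has at most $2m$ nonzero entries per row. Bounding row sums gives
$$\|\Sigma(z)-\Sigma\|\lesssim z,\qquad\|\Sigma(z)-\Sigma-z\dot\Sigma\|\lesssim z^2.$$

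**Concentration.** Let $x_1,\dots,x_n\in\mathbb R^d$ be independent centered Gaussian vectors with covariances $\preceq I$, and let $|c_j|\le1$. With probability at least $1-2e^{-u}$,
$$\Big\|\frac1n\sum_jc_j(x_jx_j'-Ex_jx_j')\Big\|\lesssim\sqrt{\frac{d+u}n}+\frac{d+u}n.\tag{A.4}$$
This is Bernstein's inequality applied on a $1/4$-net (Vershynin, 2018, Theorem 2.8.2 and the proof of Theorem 4.6.1). Consequently, the maximum of $p$ such norms has expectation $\lesssim\sqrt{(d+\log p)/n}$ when $d+\log p\lesssim n$.

### A.2 Three Lemmas

Measure the quality of a subspace by
$$\Delta(W)=\sup\{|\Gamma^{-1/2}(\Gamma-\widehat\Sigma)v|:\ v\perp W,\ |v|\le1\}.$$
This quantity can only decrease when $W$ is enlarged.

**Lemma A.1.** *Let $B=H(H'\Gamma H)^{-1/2}$ and $\chi(W)=\|B'\widehat\Gamma B-I\|$. Then*
$$\|\widehat\Omega(W)-\Omega\|\lesssim\Delta(W)+\chi(W).$$
*Suppose $\widehat\Sigma$ and $p$ subspaces of dimension at most $d$ are determined by the odd lags, and $d+\log p\lesssim\varepsilon^2Th_1$. Then $E\max_W\chi(W)\lesssim\varepsilon$.*

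*Proof.* Put $G=\widehat\Sigma^{-1}-HH'$ and $F=BB'$. Then $0\preceq G\preceq MI$ and $G\widehat\Sigma H=0$. The range of $G$ is thus orthogonal to $W$, so
$$\|\Gamma^{-1/2}(\Gamma-\widehat\Sigma)G\|\le M\Delta(W).$$
From $(I-F\Gamma)H=0$ and $I=G\widehat\Sigma+HH'\widehat\Sigma$, we get $I-F\Gamma=(I-F\Gamma)G\widehat\Sigma$. Multiply on the right by $\Omega$ and use $F\widehat\Sigma G=0$:
$$\Omega-F-G=-G(\Gamma-\widehat\Sigma)\Omega-F(\Gamma-\widehat\Sigma)G\widehat\Sigma\Omega.$$
Because $\Gamma^{1/2}F\Gamma^{1/2}$ is an orthogonal projection, $\|F\Gamma^{1/2}\|\le\sqrt M$. Hence $\|\Omega-F-G\|\lesssim\Delta(W)$.

Before truncation, $\widehat\Omega(W)=G+B(B'\widehat\Gamma B)^{-1}B'$, and $\|B\|^2\le M$. This proves the first claim when $\chi\le1/2$, since truncation cannot increase the loss. When $\chi>1/2$, the loss is at most $3M\le6M\chi$.

Now condition on the odd lags. We have $\|B'\Lambda\|\le1$. For $z\le h_1$ we also have $Sz\le1$ and $z^2\le Sz^\beta\le\varepsilon$. By the smoothness bounds, $B'\Gamma(z)B$ is bounded, and it is within $O(\varepsilon)$ of a quadratic in $z$ whose value at zero is $I$. The weights $\theta$ reproduce that value. So $B'\widehat\Gamma B$ has bias $O(\varepsilon)$, and (A.4) completes the proof. ∎

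Put $\zeta=\|\widehat\Sigma-\Sigma\|$ for the estimator with characteristics, and $\zeta=0$ for the other one.

**Lemma A.2.** *With $\mu=(24C_0m)^{-2}$,*
$$E\zeta\lesssim\sqrt{K/(Th)}+h_0^2+\varepsilon^2.$$

*Proof.* Let $Q_*=Q(\Sigma,h_0\dot\Sigma)$. The coordinates of $(I-P_t)y_t$ have bounded variance. Applying (A.4) to pairs of coordinates gives
$$EQ_*\lesssim\sqrt{\log N/(Th_0)}+h_0^2+\alpha^2,$$
which is of the stated order.

Let $Z(s)$ be the fitted affine function minus $\Sigma+sh_0\dot\Sigma$, and let $x=\sup_{[0,1]}\|Z(s)\|_{\max}$. Each row of $Z(s)$ has at most $6m$ nonzero entries, so $\|Z(s)\|\le6mx$. The columns of $P_t$ have length at most $\sqrt\mu$. Therefore
$$\|Z-(I-P_t)Z(I-P_t)\|_{\max}=\|P_tZ+(I-P_t)ZP_t\|_{\max}\le12m\sqrt\mu\,x.$$
Apply (A.3) to each entry of $Z$ and use minimality. This gives
$$x\le C_0(2Q_*+12m\sqrt\mu\,x)=2C_0Q_*+x/2.$$
Hence $\zeta\le6mx\lesssim Q_*$. ∎

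For the last lemma, work on the odd window of width $h$. Define
$$A(s)=P\{(1-s)\Lambda+s\Lambda(h)\},\qquad L_l=\operatorname{av}s^lA(s)A(s)',\qquad [v]=\sup_{[0,1]}|A(s)'v|.$$
The definition of $V$ and the interpolation error give
$$\|\Lambda(hs)-A(s)\|\lesssim\varepsilon.\tag{A.5}$$
By (A.3), $[v]^2\asymp v'L_0v$. The vectors $x_t=(I+L_0)^{-1/2}Py_t$ therefore have bounded covariances, and they lie in a space of dimension at most $2K$. By (A.4),
$$\xi:=\max_{l\le2}\|\operatorname{av}s^l(x_tx_t'-Ex_tx_t')\|\quad\text{satisfies}\quad E\xi\lesssim\sqrt{K/(Th)}.$$
Put $\nu=\xi+\varepsilon^2+h+\zeta$. By Lemma A.2 and (A.2),
$$E\nu\lesssim\sqrt{K/(Th)}+\varepsilon^2+h.\tag{A.6}$$

**Lemma A.3.** *If $\nu$ is below a sufficiently small constant, there is a set $D_*$ with $|D_*|\le k_0$ and $\Delta(W_{D_*})\lesssim\sqrt\nu$. If $R=1$, then moreover $\Delta(W_{D_*})\lesssim\nu+\varepsilon$.*

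*Proof.* For $v,w\in V$ of length at most one, (A.5) and the definition of $\xi$ give
$$|v'(Y_l-L_l)w|\lesssim\xi(1+[v])(1+[w])+\varepsilon([v]+[w])+\varepsilon^2+h+|v'(\widehat\Sigma-\Sigma)w|.\tag{A.7}$$

*Step 1: the exceptional coordinates.* Let $Y_0^*$ be $Y_0$ with $\Sigma$ in place of $\widehat\Sigma$. It satisfies (A.7) without the last term. The seminorm $[\cdot]$ vanishes on a subspace of $V$ of codimension at most $2R$. The compression of $Y_0^*$ to that subspace has norm $\lesssim\nu$. Hence $\sigma_{4R+1}(Y_0^*)\lesssim\nu$.

It follows that $\sigma_{4R+1}(Y_0)\lesssim\nu$. With characteristics this is because $\zeta\le\nu$, and without them it is by minimality.

We claim that some $D_*$ with $|D_*|\le k_0$ satisfies
$$|(\widehat\Sigma-\Sigma)v|\lesssim\nu|v|\quad\text{whenever }v\text{ vanishes on }D_*.\tag{A.8}$$
With characteristics, take $D_*=\emptyset$. Without them, $Z=\widehat\Sigma-\Sigma=Y_0^*-Y_0$ has $\sigma:=\sigma_{8R+1}(Z)\lesssim\nu$. Let $D_*$ index the columns of $Z$ of length greater than $\sigma$.

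The support of a column meets the supports of at most $4m^2$ columns, itself included. If $|D_*|>32Rm^2$, we could therefore choose $8R+1$ of these columns with disjoint supports. That would give $\sigma_{8R+1}(Z)>\sigma$, a contradiction. The columns outside $D_*$ form a matrix with entries at most $\sigma$ in absolute value and at most $2m$ nonzero entries per row and column. This proves (A.8).

*Step 2: any number of factors.* Let $v\in V$ satisfy $|v|\le1$ and $v\perp W_{D_*}^0$. Then $|v'Y_0v|\lesssim\nu$. By (A.7) and (A.8), $[v]^2\lesssim\nu+\xi[v]^2+\varepsilon[v]$. Since $\xi$ is small and $\varepsilon^2\le\nu$,
$$[v]\lesssim\sqrt\nu.\tag{A.9}$$
Now let $v\perp W_{D_*}$ be any unit vector. Since $W_{D_*}\subset V$, we have $Pv\perp W_{D_*}$, and $[v]=[Pv]$. By (A.5) and (A.8),
$$|\Gamma^{-1/2}(\Gamma-\widehat\Sigma)v|\lesssim\|\Gamma^{-1/2}\Lambda\|\,([v]+\varepsilon)+\nu.\tag{A.10}$$
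As $\|\Gamma^{-1/2}\Lambda\|\le1$, the first assertion follows.

*Step 3: one factor.* Put $a=\sup_{[0,1]}|A(s)|$. Then $|\Gamma^{-1/2}\Lambda|\lesssim(1\wedge a)+\varepsilon$. By (A.10), it suffices to prove
$$(1\wedge a)[v]\lesssim\nu+\varepsilon$$
for $v\in V$ with $|v|\le1$ and $v\perp W_{D_*}$. Fix a large constant $C$. If $a\le C\sqrt\nu$, the inequality follows from (A.9).

Suppose $a>C\sqrt\nu$. By (A.9), the component of each $A(s)$ orthogonal to $W_{D_*}^0$ has length $\lesssim\sqrt\nu$. So there is a unit vector $w\in W_{D_*}^0$ with $[w]\ge a/2$. By the construction of $W_{D_*}$, $v'Y_lw=0$ for $l=0,1,2$. Then (A.7) gives
$$|v'L_lw|\lesssim(\nu+\varepsilon)(1+a).$$
Here $v'L_lw=\operatorname{av}s^lp(s)$, where $p(s)=(v'A(s))(w'A(s))$ is a product of two affine functions. A product of nonzero polynomials is nonzero, so homogeneity and compactness give $\sup_{[0,1]}|p|\gtrsim[v][w]$. By (A.3), $a[v]\lesssim(\nu+\varepsilon)(1+a)$, as required. ∎

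### A.3 Proof of Proposition A.1

Suppose first that $KS/T\le\varepsilon^2$. Then $K\lesssim\varepsilon^2Th_1$. Without characteristics $\Delta(V)=0$, and with them $\Delta(V)\lesssim\alpha+\zeta$. Lemmas A.1 and A.2, with (A.2), give the result.

Now suppose $KS/T>\varepsilon^2$. We bound $E\nu$ using (A.6).

- If $R=1$, then $\varepsilon^2<KS/T\le\varepsilon^2Sh$. Thus $h<Sh^2\le\varepsilon$, and $E\nu\lesssim\varepsilon$.
- If $R\ge2$, then $\varepsilon\ge\rho_K$ forces $\varepsilon\ge\kappa_K^{\beta/(4\beta+1)}$, so $K\le\varepsilon^4Th$ by (A.1). Hence $\varepsilon^2<\varepsilon^4Sh$, which gives $h<\varepsilon^2Sh^2\le\varepsilon^3$. Thus $E\nu\lesssim\varepsilon^2$.

The spaces $W_D$ with $|D|\le2k_0$ have bounded dimension and depend only on the odd lags. With characteristics there is one such space, and $1\lesssim\varepsilon^2Th_1$. Without characteristics, the logarithm of their number is $O(\log N)$, and
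$$\frac{\log N}{Th_1}\le\frac{\log N}{Th}+\frac{S\log N}T\lesssim\frac N{Th}\le\varepsilon^2.$$
In both cases $E\max_D\chi(W_D)\lesssim\varepsilon$.

When $\nu$ is small, let $\mathcal E$ be the largest loss of $\widehat\Omega(W_D)$ over $D\supset D_*$ with $|D|\le2k_0$. The criterion in Step 4 is at most $2\mathcal E$ at $D_*$, and hence also at $\widehat D$. Comparing $\widehat D$ with $\widehat D\cup D_*$ bounds the final loss by
$$3\mathcal E\lesssim\Delta(W_{D_*})+\max_D\chi(W_D).$$
When $\nu$ is not small, the loss is at most $3M\lesssim\nu$. Lemma A.3 and Jensen's inequality finish the proof. ∎

## Appendix B: Lower Bounds

From here on, $z\in[-1,1]$ is rescaled time minus $r/T$, and $z_t=(t-r)/T$. We take $\Sigma=I$, and unused columns of $\Lambda$ are zero. We use the two-point method and Assouad's lemma (Tsybakov, 2009, Chapter 2). The latter concerns laws indexed by $\{\pm1\}^k$. If neighboring laws have Kullback–Leibler divergence at most $1/2$, then every estimator of the index has worst-case expected Hamming error at least $k/4$.

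We need three elementary facts. First, suppose $\Gamma_1,\Gamma_2\succeq\Gamma_*\succ0$ and put $Z=\Gamma_1-\Gamma_2$. Bounding the divergence by its symmetrization gives
$$\mathrm{KL}\big(\mathcal N(0,\Gamma_1),\mathcal N(0,\Gamma_2)\big)\le\tfrac12\operatorname{tr}(\Gamma_1^{-1}Z\Gamma_2^{-1}Z)\le\tfrac12\|\Gamma_*^{-1/2}Z\Gamma_*^{-1/2}\|_F^2.\tag{B.1}$$
Second, comparison with an integral gives, for any real $c$,
$$\sum_t\frac1{1+(c+Sz_t)^2}\le1+\frac{\pi T}S.\tag{B.2}$$
Third, consider the map
$$\psi(\ell)=(I+\ell\ell')^{-1}\iota=\iota-\frac{\ell\,(\ell'\iota)}{1+|\ell|^2}.$$
Its derivative at $\ell=\iota$ is $-I/2$, and its second derivative is bounded by an absolute constant on $|\ell|\le2$. On a ball of small absolute radius around $\iota$, therefore,
$$|\psi(\ell)-\psi(\tilde\ell)|\ge|\ell-\tilde\ell|/4.\tag{B.3}$$

**Proof of Proposition 4.1.** Let $\varepsilon=1\wedge\sqrt{S/T}$, and let $\delta$ be a small constant. Take
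$$\Lambda_\pm(z)=(1\pm\delta\varepsilon+Sz)\iota.$$
Both satisfy Assumption 4.1. Write $u=1+Sz$. The two laws differ only in the direction $\iota$, where the variances are $1+(u\pm\delta\varepsilon)^2\asymp1+u^2$ and differ by $4\delta\varepsilon u$. By (B.1) and (B.2), the total divergence is $\lesssim\delta^2\varepsilon^2(1+T/S)\lesssim\delta^2$. By (B.3), the two values of $\Omega\iota$ are at least $\delta\varepsilon/2$ apart. The two-point method gives the claim. ∎

**Lemma B.1.** *Let $0<\varepsilon\le1$ and $h=(\varepsilon/S)^{1/\beta}$. Suppose that $q_1(z),\dots,q_k(z)\in\mathbb R^N$ have disjoint supports for each $z$, vanish for $|z|\ge h$, and satisfy*
$$|q_j(z)|^2\lesssim1/k\lesssim|q_j(0)|^2.$$
*For $\omega\in\{\pm1\}^k$ put $v_\omega=\sum_j\omega_jq_j$. Suppose the $l$th derivatives of its entries are $O(S^{-1}h^{-l})$ for $l=0,1,2$. Let $\ell_\omega=\iota+\delta\varepsilon v_\omega$, with $\delta$ a sufficiently small constant. Each of the following families lies in $\Theta$ and has minimax risk $\gtrsim\varepsilon$:*

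*(a) $\Lambda(z)=\ell_\omega(z)$, provided $\varepsilon^2Th\le k$;*

*(b) $\Lambda(z)=(\ell_\omega(z),\,z\mathbf 1)$, provided $R\ge2$, $\varepsilon^2T/S\le k$ and $\varepsilon^4Th\le k$.*

*Proof.* The entries of $\delta\varepsilon v_\omega$ and their first derivatives are $O(\delta)$. The increments of those derivatives are
$$\lesssim\frac{\delta\varepsilon}{Sh}\min\Big\{1,\frac{|z-z'|}h\Big\}\le\delta|z-z'|^{\beta-1}.$$
So Assumption 4.1 holds.

In both families $\Omega\iota=\psi(\ell_\omega(0))$. By (B.3), indices at Hamming distance $n$ give values of $\Omega\iota$ at distance $\gtrsim\delta\varepsilon\sqrt{n/k}\ge\delta\varepsilon n/k$. An estimator of $\Omega\iota$ yields an estimator of $\omega$ by taking the nearest value. By Assouad's lemma, it remains to bound the divergence between neighbors.

For neighbors, $d=\ell_\omega-\ell_{\tilde\omega}$ satisfies $|d|^2\lesssim\delta^2\varepsilon^2/k$ and vanishes for $|z|\ge h$. The covariance matrices differ by $\iota d'+d\iota'$ plus a matrix of Frobenius norm $\lesssim\varepsilon|d|$.

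In (a), apply (B.1) with $\Gamma_*=I$. The total divergence is $\lesssim\delta^2\varepsilon^2(1+Th)/k\lesssim\delta^2$.

In (b), take $\Gamma_*=I+Nz^2\iota\iota'$, for which $|\Gamma_*^{-1/2}\iota|^2=1/(1+Nz^2)$. By (B.1) and (B.2), the total divergence is
$$\lesssim\frac{\delta^2}k\sum_{|z_t|\le h}\Big(\frac{\varepsilon^2}{1+Nz_t^2}+\varepsilon^4\Big)\lesssim\frac{\delta^2}k\big\{\varepsilon^2(1+T/S)+\varepsilon^4(1+Th)\big\}\lesssim\delta^2.\qquad∎$$

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$.

**Lower bounds in Theorems 4.1 and 4.2.** Given $k$ groups of comparable size, let $q_j(z)$ be $S^{-1}\phi(z/h)$ times the indicator vector of group $j$. By the algebra in (A.1), Lemma B.1(a) applies to every $\varepsilon\le1$ that does not exceed the first term of $\rho_k$. Lemma B.1(b) applies to every $\varepsilon\le1$ that does not exceed the third term. Proposition 4.1 supplies the second term.

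Taking $N$ singleton groups proves $\mathcal R(\Theta)\gtrsim1\wedge\rho_N$. Taking the $K$ groups of Theorem 4.2 gives loadings with zero sieve error, so $\mathcal R(\Theta_P)\gtrsim1\wedge\rho_K$.

If $\alpha>0$, take singleton groups again and require also $\varepsilon\le\alpha$. Since $P_t\iota=\iota$, the sieve error is at most $\delta\varepsilon|v_\omega|\le\alpha$. Hence $\mathcal R(\Theta_P)\gtrsim\min\{1,\alpha,\rho_N\}$. The last two bounds together give Theorem 4.2. ∎

**Proof of Corollary 4.1.** The first equivalence follows from Theorem 4.1. Necessity in the second follows from Proposition 4.1, whose loadings have zero sieve error. If $N=o(T^2)$, take $J=\lfloor\gamma N^{1/4}\rfloor$ with $\gamma\to\infty$ sufficiently slowly. Then $\alpha\lesssim\sqrt NJ^{-2}\to0$ and $\kappa_K\lesssim\gamma\sqrt N/T\to0$, and the leverage tends to zero. Theorem 4.2 applies. ∎

## Appendix C: Crossing Characteristics

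The next lemma is a quantitative form of a classical fact: lines in space that meet pairwise at distinct points are coplanar. It is in the spirit of Journé (1988), who derives joint smoothness from smoothness along transverse foliations. Here only finitely many paths are available.

**Lemma C.1.** *Assume the conditions of Theorem 4.3. Let $w=1/k\ge N^{-1/2}$ be sufficiently small, and sort the series into $k$ bins of width $w$ according to $a_i$. Let $\Pi$ project on the vectors that are affine in $(a_i,b_i)$ within each bin. Then $\Pi$ has rank at most $3k$ and $\max_i\Pi_{ii}\lesssim1/(Nw)$. Moreover, every model in $\Theta_X$ satisfies*
$$\|(I-\Pi)\Lambda(z)\|\lesssim Sw^2\qquad\text{for }|z|\le3w.$$

*Proof.* Fix a bin with left endpoint $x_0$, and put $\tilde a_i=(a_i-x_0)/w$. For large $N$, Assumption 4.4 places $\gtrsim Nw$ of this bin's points $(\tilde a_i,b_i)$ in each square of side $10^{-3}$ in $[0,1]^2$. The Gram matrix of the bounded regressors $(1,\tilde a_i,b_i)$ thus has smallest eigenvalue $\gtrsim Nw$. This proves the leverage bound.

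Use the coordinates $\tau=z/w$ and $(x-x_0)/w$. For $|\tau|\le3$, path $i$ is within $5Mw$ of the line $\tilde a_i+b_i\tau$. Choose five series in the bin, called anchors, whose intercepts and slopes are within $10^{-3}$ of those of the lines
$$0,\qquad\tau,\qquad1+\tau/2,\qquad1,\qquad1+\tau.$$
For small $w$, their paths are within $0.005$ of these lines on $|\tau|\le3$.

Suppose two lines have slopes at least $1/2$ apart and meet at some $|\tau_0|\le2$. By the intermediate value theorem, continuous paths within $0.005$ of them meet within $0.02$ of $\tau_0$. All crossings used below are of this kind.

The first three anchors meet pairwise near the noncollinear points $(0,0)$, $(-2,0)$ and $(2,2)$. Let $p(z,x)$ be the affine map that equals $g_z(x)$ at these three crossings. Any two of the crossings lie on one path, so the three values differ by $O(w)$. Hence $p$ has bounded gradient in $(z,x)$. The functions
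$$d_i(z)=\lambda_i(z)-p(z,X_i(z))$$
therefore have Lipschitz derivatives with a bounded constant. We use two properties.

- If $d_i=O(w^2)$ at two values of $\tau\in[-3,3]$ at least $1/2$ apart, then $d_i=O(w^2)$ on all of $[-3,3]$.
- By (2.1), $d_i=d_j$ wherever paths $i$ and $j$ meet.

For each of the first three anchors, $d_i$ vanishes at two crossings, so $d_i=O(w^2)$ throughout. The fourth anchor meets the second and third near $\tau=1$ and $\tau=0$. The fifth meets the first and third near $\tau=-1$ and $\tau=0$. So the bound holds for all five.

Any other series in the bin with $b_i\ge1/2$ meets the first and fourth anchors near $-\tilde a_i/b_i$ and $(1-\tilde a_i)/b_i$. If $b_i<1/2$, it meets the second and fifth near $\tilde a_i/(1-b_i)$ and $(\tilde a_i-1)/(1-b_i)$. In either case the two displayed times lie in $[-2,2]$ and are at least one apart. Thus every series in the bin satisfies
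$$\lambda_i(z)=p(z,a_i+b_iz)+O(w^2),\qquad|z|\le3w.$$
The first term is affine in $(a_i,b_i)$, which proves the lemma. ∎

**Proof of Theorem 4.3.** Let $\varrho$ denote the stated rate. Because $N\ge\sqrt T$,
$$\varrho\ge1\wedge(N/T^2)^{1/6}\ge N^{-1/2}.\tag{C.1}$$
So $h=(\varepsilon/S)^{1/2}\ge N^{-1/2}$ whenever $\varepsilon\ge\varrho$. The quantities
$$\varepsilon^2Th^2,\qquad\varepsilon^2Th/S,\qquad\varepsilon^4Th^2\tag{C.2}$$
increase with $\varepsilon$. They equal one at $\varepsilon=(N/T^2)^{1/6}$, $N^{3/10}T^{-2/5}$ and $(N/T^2)^{1/10}$, respectively.

*Lower bound.* Take $\varepsilon=\varrho$ and $k=\lceil1/h\rceil$. Define the entries of $q_j$ by
$$q_{j,i}(z)=S^{-1}\phi(z/h)\,\phi(2kX_i(z)-2j+1),\qquad j\le k.$$
These vectors have disjoint supports. The derivative bounds of Lemma B.1 hold because $\dot X_i$ and $\ddot X_i$ are bounded.

If $q_{j,i}(z)\ne0$, then $a_i$ lies in a fixed interval of length $O(h)$. Also $q_{j,i}(0)=S^{-1}$ for all $a_i$ in an interval of length $1/(2k)$. Assumption 4.4 thus gives $|q_j(z)|^2\lesssim1/k\lesssim|q_j(0)|^2$.

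By (C.2), Lemma B.1(a) applies when $R=1$, and Lemma B.1(b) applies when $R\ge2$. The resulting loadings satisfy (2.1). The first two derivatives of their functions $g_z$ are $O(\delta\varepsilon k^2/S)=O(\delta)$, so the lower bound also holds in the smoother class.

*Upper bound.* We may assume that $\varrho$ is small, so that $N<T^2$. Put $K(\varepsilon)=3\lfloor(S/\varepsilon)^{1/2}\rfloor$. By (A.1), (C.1) and (C.2), the first and third terms of $\rho_{K(\varrho)}$ are $\lesssim\varrho$. The second term is $(N/T^2)^{1/4}\le\varrho$. Since $\rho_K$ increases with $K$, the choice $\varepsilon=C\varrho$ satisfies $\varepsilon\ge\rho_{K(\varepsilon)}$ for a large constant $C$.

Apply Lemma C.1 with $k=\lfloor1/h\rfloor$, so that $h\le w\le2h$. Then $P_t=\Pi$ satisfies Assumption 4.3 for $|t-r|\le Th$, with $K=K(\varepsilon)$ and $\alpha\lesssim Sh^2=\varepsilon$. Finally, $K\ge3\lfloor N^{1/4}\rfloor\ge\log N$, so $h_0=h$. Proposition A.1 gives risk $\lesssim\varrho$. ∎
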